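\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{maintheorem}{Theorem}
\newtheorem{maindefinition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{First-Order Information-Theoretic Transitions of Area-Law States under Stochastic On-Site Noise: Absence in Two Dimensions and Existence in Three}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Local noise can create conditional mutual information (CMI) between distant parts of a thermal state. Bounds based on high temperature or weak noise say nothing about the transitions at which this happens. We show that the spatial dimension limits what such a transition can do. Take any translation-invariant two-dimensional state whose mutual information obeys an area law, for example the Gibbs state of a noncommuting finite-range Hamiltonian at any positive temperature. (i) Under identical single-site channels that replace the site with positive probability, the CMI between a fixed square and everything beyond a surrounding buffer tends to zero with the buffer width. The rate is slow but explicit, and it holds at critical noise strengths. (ii) If every site suffers an arbitrary fixed channel at independent Poisson times, the entropy density is continuously differentiable at all positive times, so no transition is first order. Both statements fail in every dimension $d\ge3$. We construct a nearest-neighbor classical Hamiltonian with analytic free energy whose Gibbs state has a first-order transition after a finite time of single-qubit depolarization. At that time, a single site and an arbitrarily distant shell share at least one nat of information conditioned on the decohered region between them.
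\end{abstract}

\maketitle

Conditional mutual information (CMI) is not confined by a light cone. Noise that acts separately on each site of a region $B$ can therefore make two distant regions strongly correlated, conditioned on $B$. This effect underlies decoding thresholds~\cite{dennis,fan} and the transitions between mixed-state phases~\cite{sanghsieh}. Zhang and Gopalakrishnan~\cite{zg} asked when it can occur in a Gibbs state. They excluded it at high temperature for classical models and for a class of commuting ones. They also exhibited it at low temperature in completely dephased cluster states, which have no thermodynamic transition.

Later work has enlarged the range in which CMI is known to decay. Without noise, Gibbs states are approximately Markov at all temperatures~\cite{chenrouze,global}. At high temperature, exponential decay holds for noncommuting Hamiltonians~\cite{blmt} and survives partial traces~\cite{kyl}. Classical and commuting Pauli Gibbs states tolerate weak incoherent noise at any temperature~\cite{zg2}. On the other hand, local dissipation can produce algebraically decaying CMI even from a product state~\cite{nzh}. None of these results constrains a general cold state under strong noise. In particular, they leave open whether CMI must decay at all at a transition, and whether the transition can be discontinuous.

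In this work we answer these two questions for translation-invariant area-law states under on-site noise of the kinds defined below. In two dimensions the CMI seen from a fixed region always decays, and the entropy has no kink. In three and more dimensions we prove that a first-order transition with nondecaying CMI does occur. The same dimensions separate the behaviors of the random-field Ising model~\cite{imryma,aw,bk}. Here, however, neither the state nor the channel contains any disorder. Its role is played by the unobserved record of which errors took place.

\emph{Definitions}.---We consider qudits of dimension $q$ on $\mathbb{Z}^d$ and write $I(A:C|B)=S(AB)+S(BC)-S(B)-S(ABC)$, with natural logarithms. A state obeys the \emph{area law} with constant $\kappa$ if
\begin{equation}\label{eq:area}
I(\Lambda:C)\le\kappa L^{d-1}
\end{equation}
for every cube $\Lambda$ of side $L$ and every finite $C$ disjoint from it. Gibbs states of finite-range Hamiltonians satisfy Eq.~\eqref{eq:area} at every positive temperature, as do their thermodynamic limits. So do projected entangled-pair states~\cite{wolf}, including the toric code and string-net states.

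We use two notions of stochastic noise.
\begin{maindefinition}
A single-site channel $\cE$ is \emph{$\delta$-forgetful}, with $0<\delta\le1$, if $\cE-\delta\cR$ is completely positive for some replacement channel $\cR[\,\cdot\,]=\tau\Tr[\,\cdot\,]$. \emph{Poisson noise} is a family $\cE_t=e^{t(\cN-\id)}$, where $\cN$ is any single-site channel.
\end{maindefinition}
Depolarization, erasure, resetting, and every channel of full Kraus rank are forgetful. Poisson noise includes depolarization, dephasing, and bit flips. Neither notion requires unitality.

For a translation-invariant state, let $s(t)$ be the entropy per site after $\cE_t$ acts everywhere. A \emph{first-order transition} is a time $t>0$ at which $s'(t)$ jumps.

Our geometry is annular. The region $A$ is fixed, $B$ contains all other sites within distance $r$ of $A$, and $C$ lies outside $AB$. We call the CMI \emph{long-range} if it stays bounded away from zero as $r\to\infty$. This is a stronger property than a divergent Markov length, which allows algebraic decay.

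\emph{Examples of Long-Range CMI}.---Put uniformly random spins on the vertices of the square lattice. On each edge, put a slightly noisy copy of the product of its endpoints. Now erase all vertex spins in $B$. By the global flip symmetry, $B$ says nothing about the spin in $A$. Together with the spins in $C$, it predicts that spin well at any distance~\cite{rvh,abbe}. This gives long-range CMI in two dimensions, but the channel is singular: it is not injective, and no Lindbladian produces it in finite time.

A second mechanism needs no symmetry. Let each vertex hold a random label with $Q$ possible values, and let each edge reveal $J$ nats about the labels at its ends. The observations inside a large region just fail to determine its labels when $dJ\approx\log Q$. If the labels outside the region are supplied, the edges across its boundary become useful and can tip the balance. This count ignores fluctuations. The information actually received in a region of side $L$ fluctuates by about $L^{d/2}$, while the boundary contributes about $L^{d-1}$. Our theorems show that this comparison gives the correct critical dimension.

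\emph{Continuity in Two Dimensions}.---Our first result holds at every noise strength $\delta>0$ and needs no decay of correlations.
\begin{maintheorem}\label{thm:cmi}
(Informal) Let a translation-invariant area-law state in two dimensions be subject to the same forgetful channel on each site of $AB$, where $A$ is a fixed square. Then
\begin{equation}
I(A:C|B)=O\big((\log\log r)^{-1/2}\big).
\end{equation}
If the channel is also injective, the CMI tends to zero even when the noise acts on $B$ alone.
\end{maintheorem}
Any further noise on $C$ is allowed. The constant depends only on $q$, $\kappa$, $\delta$, and the size of $A$, so the bound is uniform as the noise is tuned through a transition. The first example above shows why the last sentence needs injectivity.

\begin{maintheorem}\label{thm:smooth}
(Informal) For a translation-invariant area-law state in two dimensions and any Poisson noise, $s(t)$ is continuously differentiable for all $t>0$.
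\end{maintheorem}
For instance, the decoding transition of a translation-invariant two-dimensional string-net state under Poisson noise cannot be first order, whatever its anyon content.

We prove both theorems in Appendix~\ref{app:2d}. The idea is to write the channel as an even mixture of two channels, selected on each site by a hidden sign $\omega_x$. Let $\sigma(\omega)$ be the state for given signs, and let $\sigma$ be the actual, averaged state. For a large square $\Delta$ consider
\begin{equation}
\Phi(\omega)=\Tr\big[\sigma(\omega)\,(\log\sigma_{\Delta C}-\log\sigma_\Delta)\big].
\end{equation}
This is a classical function of independent variables, and its linear response to a bias of the signs bounds the CMI. A bias $\lambda/L$ on a square of side $L$ costs only $\lambda^2$ in relative entropy. We find a scale $L$ at which the response to this bias is almost linear, and hence at least a constant times $\lambda L$ times the CMI. The area law caps the response at order $L$. The CMI is therefore $O(1/\lambda)$. No logarithm of a density matrix is ever expanded.

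This is an Imry--Ma argument~\cite{imryma} in the manner of Aizenman and Wehr~\cite{aw}. Their theorem, its quantum extension~\cite{gal}, and its quantitative form~\cite{dhp} concern the free energy of a Hamiltonian with quenched disorder. The entropy of a decohered quantum state is not of that form, and $\Phi$ is our substitute for it.

\emph{A First-Order Transition in Three Dimensions}.---We now realize the second mechanism. Each site $v$ carries $k$ data qubits, with value $X_v\in\mathbb{F}_2^k$. For each of its $d$ forward edges $e=(v,w)$, it also carries one check qubit $c_{e,a}$ for every $a\in\mathbb{F}_2^{2k}$. Writing $X_e=(X_v,X_w)$, we take
\begin{equation}\label{eq:H}
H=-\sum_e\sum_{a}(-1)^{c_{e,a}+a\cdot X_e}.
\end{equation}
A finite-depth circuit of controlled-NOT gates maps $H$ to decoupled spins. The free energy is therefore analytic, and correlations have strictly finite range at every temperature.

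\begin{maintheorem}\label{thm:3d}
(Informal) Let $d\ge3$, let $k$ be a large constant, and let $\beta\ge1$. Under single-qubit depolarization, the Gibbs state of Eq.~\eqref{eq:H} has a first-order transition at a finite time $t_c$. If the noise acts on $B$ for this time, then $I(A:C|B)\ge1$ for a single site $A$ and a shell $C$ at any distance. If the noise acts everywhere, the supremum of the CMI over times near $t_c$ does not decay with $r$.
\end{maintheorem}
This noise is injective, forgetful, and of Poisson type up to a rescaling of time. Only the dimension separates Theorem~\ref{thm:3d} from Theorems~\ref{thm:cmi} and~\ref{thm:smooth}.

The proof, in Appendix~\ref{app:3d}, shows that the posterior distribution of the data has two coexisting phases. In one the labels are known, and in the other they are not. We use a Peierls argument in a random environment, building on Refs.~\cite{ffs,dz}. The main obstacle is that no symmetry exchanges the two phases. We locate $t_c$ and prove that both phases are stable by a joint induction on the volume.

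\emph{Discussion}.---For stochastic on-site noise on translation-invariant area-law states, first-order information-theoretic transitions are impossible in two dimensions and possible in three. Rebeschini and van Handel~\cite{rvh} proposed that, in classical hidden Markov fields, conditioning creates long-range order only when the observations have a symmetry. Theorem~\ref{thm:cmi} supports this picture for translation-invariant planar systems, including quantum ones. Theorem~\ref{thm:3d} shows that in three dimensions, with many bits per site, no symmetry is needed. The order at $t_c$ is of the point-to-set type studied in glasses~\cite{ms}, and the transition resembles the one predicted for randomly pinned liquids~\cite{cb}.

Several questions remain. Theorem~\ref{thm:cmi} does not give a finite Markov length, and exponential decay is not expected at a critical point~\cite{sanghsieh}. We do not know whether a universal power law holds. We have not treated overlapping multi-site noise, or the slab geometry of Ref.~\cite{zg}, in which $A$ grows with the system. Pure dephasing is covered by Theorem~\ref{thm:smooth} but not by Theorem~\ref{thm:cmi}. Finally, our three-dimensional model has a large unit cell, and it would be useful to know which practical codes have a first-order threshold.

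\begin{widetext}
\appendix

\section{Decay of CMI and Continuity in Two Dimensions}\label{app:2d}
Distances are measured in the maximum norm. We prove the following two statements.

\begin{theorem}\label{thm:cmiF}
Let $\rho$ be a translation-invariant state on $\mathbb{Z}^2$ obeying Eq.~\eqref{eq:area}, and let $\cE$ be $\delta$-forgetful. Let $A$, $B$, $C$ be finite and disjoint. Suppose that $A$ is a square of side $a$ and that $B$ contains every other site within distance $r\ge3$ of $A$.
\begin{enumerate}
\item[(a)] If $\cE$ acts on each site of $AB$, then $I(A:C|B)\le c\,(\log\log r)^{-1/2}$, with $c=c(q,\kappa,\delta,a)$.
\item[(b)] If $\cE$ is injective as a linear map and acts on each site of $B$ only, then $I(A:C|B)\le c'(\log\log r)^{-1/5}$. Here $c'$ depends in addition on $\|\cE^{-1}\|_\diamond$.
\end{enumerate}
The same bounds hold on a torus of side larger than $a+2r$.
\end{theorem}

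\begin{theorem}\label{thm:smoothF}
Let $\rho$ be a translation-invariant state on $\mathbb{Z}^2$ obeying Eq.~\eqref{eq:area}. Let $\cE_t=e^{t(\cN-\id)}$ for a single-site channel $\cN$. Then $s(t)=\lim_{\Lambda}S(\cE_t^{\otimes\Lambda}[\rho_\Lambda])/|\Lambda|$, with the limit taken along squares, is continuously differentiable on $(0,\infty)$.
\end{theorem}

\subsection{Preliminaries}
We use the chain rule, data processing, and the concavity of conditional entropy without comment. We also use three standard facts.
\begin{enumerate}
\item For any $\sigma_{ABC}$ there is a channel $\mathcal{P}:B\to BC$ with $\frac12\|\sigma_{ABC}-\mathcal{P}[\sigma_{AB}]\|_1\le I(A:C|B)^{1/2}$~\cite{fr}.
\item If two states on $AR$ have trace distance at most $\epsilon\le1$, their values of $S(A|R)$ differ by at most $2\epsilon\log\dim A+(1+\epsilon)h_2(\epsilon/(1+\epsilon))$, where $h_2$ is the binary entropy~\cite{winter}.
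\item A function of independent uniform signs satisfies the Poincar\'e inequality $\operatorname{Var}f\le\sum_x\E(\partial_xf)^2$, where $\partial_xf=(f|_{\omega_x=1}-f|_{\omega_x=-1})/2$.
\end{enumerate}
Logarithms of density matrices are taken on their supports.

\subsection{The Hidden Noise Record}
Fix a square $\Delta$ and a finite set $C$ disjoint from it. Let $\cV$ be a linear map such that $\cE+\cV$ and $\cE-\cV$ are both channels. For $h\in[-1,1]^\Delta$ define
\begin{equation}
\sigma(h)=\Big(\bigotimes_{x\in\Delta}(\cE+h_x\cV)\Big)[\rho_{\Delta C}],\qquad\sigma=\sigma(0).
\end{equation}
No noise acts on $C$. Let $\E_h$ denote the average over independent signs $\omega_x=\pm1$ with means $h_x$, and put $\E=\E_0$. By multilinearity, $\sigma(h)=\E_h\sigma(\omega)$. In particular, every $\sigma(\omega)$ is supported within the support of $\sigma$, and $\sigma(h)$ has constant support near $h=0$. Set
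\begin{equation}
K=\log\sigma_{\Delta C}-\log\sigma_\Delta,\qquad\Phi(\omega)=\Tr[\sigma(\omega)K].
\end{equation}
The marginal on $C$ does not depend on $h$, and $dS(\sigma)=-\Tr[d\sigma\log\sigma]$. Hence
\begin{equation}\label{eq:mx}
m_x:=\frac{\partial}{\partial h_x}I(\Delta:C)_{\sigma(h)}\Big|_{h=0}=\E[\omega_x\Phi].
\end{equation}
Our aim is to bound the spatial average $m=|\Delta|^{-1}\sum_xm_x$. We first show that each sign has a bounded influence on $\Phi$.

\begin{lemma}\label{lem:influence}
For every $x\in\Delta$, $\E(\partial_x\Phi)^2\le8q$.
\end{lemma}
\begin{proof}
Flipping $\omega_x$ does not change $\Tr_x\sigma(\omega)$. In $\partial_x\Phi$ we may therefore replace $K$ by
\begin{equation}
K_x=(\log\sigma_{\Delta C}-\log\sigma_{\Delta C\setminus x})-(\log\sigma_\Delta-\log\sigma_{\Delta\setminus x}).
\end{equation}
The Cauchy--Schwarz inequality gives $\E(\partial_x\Phi)^2\le\E\Tr[\sigma(\omega)K_x^2]=\Tr[\sigma K_x^2]$. It suffices to show that any state $\varrho_{xR}$ satisfies $\Tr[\varrho(\log\varrho-\log\nu)^2]\le2q$, where $\nu=\openone_x\otimes\varrho_R$.

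Diagonalize $\varrho=\sum_i\varrho_i|i\rangle\langle i|$ and $\nu=\sum_j\nu_j|j\rangle\langle j|$. The trace in question is the second moment of $U=\log(\varrho_i/\nu_j)$ under the probabilities $\varrho_i|\langle i|j\rangle|^2$. The mean of $e^{-U}$ is at most $\Tr\nu=q$. The mean of $e^U$ is $\Tr[\varrho^2\nu^{-1}]$, which is at most $q$ because $\varrho\le q\nu$. Finally, $U^2\le e^U+e^{-U}$.
\end{proof}

Next we use the area law to limit the response of $\Phi$ to a bias.

\begin{lemma}\label{lem:tilt}
Let $\Lambda\subset\Delta$ be a square of side $L$. Give the signs in $\Lambda$ a common mean $h$, and leave the others unbiased. Then $|\E_h\Phi-\E\Phi|\le\kappa L+h^2L^2$.
\end{lemma}
\begin{proof}
Write $\sigma'$ for the biased state. Then
\begin{equation}
\E_h\Phi=\Tr[\sigma'K]=-S(C|\Delta\setminus\Lambda)_{\sigma'}+I(\Lambda:C|\Delta\setminus\Lambda)_{\sigma'}-\big[D(\sigma'\|\sigma)-D(\sigma'_\Delta\|\sigma_\Delta)\big].
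\end{equation}
The first term does not depend on $h$. The second is nonnegative and is at most $I(\Lambda:\Delta C\setminus\Lambda)_\rho\le\kappa L$, since the noise is a product channel. The bracket is nonnegative and vanishes at $h=0$. It is at most the relative entropy between the two laws of $\omega$, which is at most $h^2L^2$.
\end{proof}

\subsection{Finding a Scale with Linear Response}
\begin{lemma}\label{lem:main}
Let $\lambda\ge2$ be an integer, $n=\lceil e^{\lambda^2}\rceil$, and $M_\lambda=\lambda^{2n}$. If $\Delta$ has side $M_\lambda$, then
\begin{equation}
|m|\le\frac{\kappa+1+2\sqrt{8q}}{\lambda}.
\end{equation}
\end{lemma}
\begin{proof}
For $0\le j\le n$, tile $\Delta$ by squares of side $L_j=\lambda^{2j}$. For each tile $\Lambda$, regard $\E[\Phi|\omega_\Lambda]-\E\Phi$ as a function on one standard $L_j\times L_j$ array of signs. Let $\Phi_j$ be the average of these functions over the tiles, and put $v_j=\E\Phi_j^2/L_j^2$. By Jensen's inequality, the Poincar\'e inequality, and Lemma~\ref{lem:influence}, $0\le v_j\le8q$.

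For $j\ge1$, split the standard array into its $\lambda^4$ subarrays $b$ of side $L_{j-1}$, and define $\Psi_j(\omega)=\sum_b\Phi_{j-1}(\omega_b)$. The average over $b$ of the functions $\E[\Phi_j|\omega_b]$ is $\Phi_{j-1}$. Consequently $\E[\Phi_j\Psi_j]=\E\Psi_j^2=\lambda^4\E\Phi_{j-1}^2$, and
\begin{equation}
\E(\Phi_j-\Psi_j)^2=L_j^2(v_j-v_{j-1}).
\end{equation}
Choose $j$ with $v_j-v_{j-1}\le8q/n$. Write $L=L_j$ and $\ell=L/\lambda^2$. Give every sign of the standard array the mean $h=\lambda/L\le1/2$. We make three estimates.

First, averaging Lemma~\ref{lem:tilt} over the tiles gives
\begin{equation}
|\E_h\Phi_j|\le\kappa L+\lambda^2\le(\kappa+1)L.
\end{equation}
Second, the biased law has density $\prod_x(1+h\omega_x)$, whose second moment is at most $e^{\lambda^2}\le n$. By Cauchy--Schwarz,
\begin{equation}
|\E_h(\Phi_j-\Psi_j)|\le\sqrt{8q}\,L.
\end{equation}
Third, expand the density on one subarray in powers of the signs. The constant term is orthogonal to $\Phi_{j-1}$. By Eq.~\eqref{eq:mx}, the linear term contributes $h\ell^2m$ to $\E_h\Phi_{j-1}$. The remainder has second moment $(1+h^2)^{\ell^2}-1-h^2\ell^2\le(h\ell)^4=\lambda^{-4}$, so it contributes at most $\sqrt{8q}\,\ell/\lambda^2$ in absolute value. Summing over the $\lambda^4$ subarrays,
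\begin{equation}
|\E_h\Psi_j-\lambda Lm|\le\sqrt{8q}\,L.
\end{equation}
Add the three estimates and divide by $\lambda L$.
\end{proof}
For $r\ge M_2$, the largest $\lambda$ with $M_\lambda\le r$ is at least a universal constant times $\sqrt{\log\log r}$.

\subsection{Proof of Theorem~\ref{thm:cmi} (formally Theorem~\ref{thm:cmiF})}
\begin{proof}
Treat $a\times a$ blocks as sites. This replaces $q,\kappa,\delta,r$ by $q^{a^2},a\kappa,\delta^{a^2},\lfloor r/a\rfloor$, so we may take $A$ to be the origin. Bounded values of $r$ are covered by $I(A:C|B)\le2\log q$. Otherwise choose the largest $\lambda$ with $M_\lambda\le r$, and fix a square $\Delta$ of side $M_\lambda$.

(a) For $x\in\Delta$, translate $ABC$ so that $A$ lands on $x$. The translate of $AB$ contains $\Delta$. Let $C_*$ be the union of all these translates of $ABC$, with $\Delta$ removed. Move the part of $B$ outside $\Delta$ into $C$, enlarge the result to $C_*$, and remove the noise there. Each step can only increase the CMI. Hence
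\begin{equation}\label{eq:compare}
I(A:C|B)\le I(x:C_*|\Delta\setminus x)_\sigma\qquad\text{for every }x\in\Delta,
\end{equation}
where $\sigma$ is the state on $\Delta C_*$ with noise on $\Delta$ only.

Take $\cV=\delta(\cE-\cR)$. Both $\cE\pm\cV$ are channels because $\cE$ is $\delta$-forgetful. Vary the channel at $x$ alone along the line $\cE+h_x\cV$, which reaches $\cR$ at $h_x=-1/\delta$. The function $I(\Delta:C_*)=S(C_*)-S(C_*|\Delta)$ is convex on this segment. At $h_x=-1/\delta$ it equals $I(\Delta\setminus x:C_*)_\sigma$. Its slope at zero therefore satisfies
\begin{equation}\label{eq:convex}
m_x\ge\delta\,I(x:C_*|\Delta\setminus x)_\sigma.
\end{equation}
Averaging over $x$ gives $I(A:C|B)\le m/\delta$, and Lemma~\ref{lem:main} proves (a).

(b) Let $\varrho$ be the state with noise on $B$ only. Apply (a) and the first preliminary fact to $\cE_A[\varrho]$, obtaining a recovery channel $\mathcal{P}:B\to BC$. The linear map $\cE_A^{-1}$ commutes with $\mathcal{P}$. Thus $\varrho_{ABC}$ and $\varrho'=\mathcal{P}[\varrho_{AB}]$ have trace distance at most $\epsilon=\|\cE^{-1}\|_\diamond\sqrt{c}\,(\log\log r)^{-1/4}$. Since $S(A|B)_\varrho\le S(A|BC)_{\varrho'}$, the second preliminary fact gives, for large $r$,
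\begin{equation}
I(A:C|B)_\varrho\le S(A|BC)_{\varrho'}-S(A|BC)_\varrho=O\big(\epsilon\log(q/\epsilon)\big).
\end{equation}
This is $O((\log\log r)^{-1/5})$.
\end{proof}

For $\cE_t=e^{t(\cR-\id)}$, integrating Eqs.~\eqref{eq:compare} and~\eqref{eq:convex} over time on a cube of side $r$ gives $\int_0^\infty I(A:C|B)\,dt\le\kappa/r$ in any dimension. This is a version of the area theorem of coding theory~\cite{mmu}. It controls typical times. The purpose of Lemma~\ref{lem:main} is to control every time, which is impossible for $d\ge3$.

\subsection{Proof of Theorem~\ref{thm:smooth} (formally Theorem~\ref{thm:smoothF})}
\begin{proof}
For $t>0$, the support of the Choi matrix of $\cE_t$ is the span of the Choi supports of all powers $\cN^j$, $j\ge0$. It does not depend on $t$, and it contains the Choi support of $\cN\cE_t$. It follows that finite-volume entropies are smooth in $t>0$. It also follows that, on any compact interval of positive times, there is an $\epsilon>0$ such that $\cE_t\pm\cV$ are channels for $\cV=\epsilon(\cN-\id)\cE_t$.

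For a state $\sigma$ on a finite set $X\ni x$, define the entropy production at $x$ by
\begin{equation}
\pi(x;X)=-\Tr[(\cN_x[\sigma]-\sigma)\log\sigma]=D(\cN_x[\sigma]\|\sigma)+\big[S(\cN_x[\sigma])-S(\sigma)\big].
\end{equation}
This quantity cannot increase when a channel acts on $X\setminus x$. For the relative entropy this is data processing. For the bracket, dilate the channel to an isometry with output $R$ and environment $E$. Discarding $E$ lowers the bracket by $I(x:E|R)_\sigma-I(x:E|R)_{\cN_x[\sigma]}\ge0$.

Let $\pi_r(t)$ be the entropy production at the center of a ball of radius $r$, with $\cE_t$ acting on the whole ball. It is continuous in $t$ and nondecreasing in $r$. Let $\Delta$ have side $M_\lambda$, and let $r'\ge r\ge M_\lambda$. Let $C$ consist of the sites outside $\Delta$ within distance $r'$ of it, with no noise on $C$. Monotonicity and translation invariance give
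\begin{equation}
\pi(x;\Delta)\le\pi_r\le\pi_{r'}\le\pi(x;\Delta C)\qquad\text{for every }x\in\Delta.
\end{equation}
For the present $\cV$, we have $m_x=\epsilon[\pi(x;\Delta)-\pi(x;\Delta C)]$. Lemma~\ref{lem:main} therefore gives $\pi_{r'}-\pi_r\le|m|/\epsilon=O(1/\lambda)$. So $\pi_r$ converges to a continuous function $\pi_\infty$, uniformly on compact intervals.

The time derivative of the entropy of a square $\Lambda$ is $\sum_{x\in\Lambda}\pi(x;\Lambda)$. Each term lies between $\pi_0$ and $\pi_\infty$. If $x$ is farther than $r$ from the boundary, the term lies between $\pi_r$ and $\pi_\infty$. The derivative per site thus converges to $\pi_\infty$ uniformly on compact intervals, and $s'=\pi_\infty$.
\end{proof}

\section{Phase Coexistence in Three and More Dimensions}\label{app:3d}
Each qubit now evolves under $\varrho\mapsto e^{-t}\varrho+(1-e^{-t})\Tr[\varrho]\openone/2$. Let $A$ be the origin, $B_r$ the other sites within distance $r$ of it, and $C_r$ the sites at distance $r+1$.

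\begin{theorem}\label{thm:3dF}
Let $d\ge3$ and $k\ge k_0(d)$. For every $\beta\ge1$ there is a time $t_c\in(0,\infty)$ such that the Gibbs state of Eq.~\eqref{eq:H} on $\mathbb{Z}^d$ has the following properties.
\begin{enumerate}
\item[(a)] If the noise acts on $B_r$ for time $t_c$, then $I(A:C_r|B_r)\ge1$ for every $r\ge1$.
\item[(b)] The entropy density is concave in $t$, and $s'(t_c^-)>s'(t_c^+)$.
\item[(c)] There is a $c>0$ such that, for every $r$ and all $t<t_c$ close enough to $t_c$ (depending on $r$), some finite $C$ satisfies $I(A:C|B_r)\ge c$ with the noise acting everywhere.
\end{enumerate}
\end{theorem}

\subsection{Preliminaries}
Put $Q=2^k$. In the Gibbs state the labels $X_v$ are independent and uniform. The decohered state is diagonal, and it is the joint law of the signs
\begin{equation}
Y_{e,a}=(-1)^{a\cdot X_e}\xi_{e,a},\qquad Y_{v,i}=(-1)^{X_{v,i}}\xi_{v,i}.
\end{equation}
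The signs $\xi$ are independent of one another and of $X$. Their means are $\E\xi_{e,a}=\theta:=e^{-t}\tanh\beta$ and $\E\xi_{v,i}=e^{-t}$. Relative to uniformly random signs, the likelihood of a candidate $X+x$ is a product of edge and vertex factors,
\begin{equation}
W_e(x_e)=\prod_a\big(1+\theta\xi_{e,a}(-1)^{a\cdot x_e}\big),\qquad W_v(x_v)=\prod_i\big(1+e^{-t}\xi_{v,i}(-1)^{x_{v,i}}\big).
\end{equation}
Thus $x_v=0$ means that the candidate is correct at $v$. A nonzero linear form takes each value on half of all $a$, so
\begin{equation}\label{eq:wrong}
\E W_e(g)=(1-\theta^4)^{Q^2/2}\le1\qquad(g\ne0).
\end{equation}
Define
\begin{equation}
J=\E\log W_e(0)=\tfrac12Q^2\theta^2(1+O(\theta^2)),\qquad J_0=\E\log W_v(0),\qquad b=\log Q-J_0-dJ.
\end{equation}
The ratio $b/J$ increases continuously from $-d$ to $\infty$ with $t$. Until the last part of the proof we consider only times with $|b|\le J/3$. There $\theta=O(\sqrt{k}/Q)$, $\max|\log W_v|=o(1)$, and $J$ is comparable to $\log Q$. Here and below, $o(\cdot)$ refers to $k\to\infty$, uniformly in $t$, $\beta\ge1$, and all volumes. Unspecified constants depend only on $d$.

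Let $S$ be a finite set of sites, with edge boundary $\partial S$. The factors \emph{inside} $S$ are its vertices and the $d|S|-|\partial S|/2$ edges with both ends in $S$. The factors \emph{touching} $S$ are these together with $\partial S$. We define free and wired partition functions, summing over $x$ supported in $S$:
\begin{equation}
Z^f(S)=Q^{-|S|}\sum_x\prod_{\text{inside }S}W(x),\qquad Z^w(S)=\sum_x\prod_{\text{touching }S}\frac{W(x)}{W(0)}.
\end{equation}
Let $\mu^f_S$ and $\mu^w_S$ be the corresponding distributions of $x$. The first is the posterior given the observations inside $S$. The second is the posterior given $Y$ and the labels outside $S$. We will show that both
\begin{equation}
p^f_S(v)=\E\mu^f_S(x_v=0)\qquad\text{and}\qquad p^w_S(v)=\E\mu^w_S(x_v\ne0)
\end{equation}
are small at $t_c$. The superscript $\circ$ stands for either $f$ or $w$.

Put $F^\circ(S)=\E\log Z^\circ(S)$. Then $F^f(S)$ is the relative entropy between the observations inside $S$ and uniform signs. Also $F^w(S)=H(X_S|Y,X_{S^c})$, where $H$ now denotes Shannon entropy. By the submodularity of entropy, both functions are nonnegative, increasing, and supermodular in $S$. Both are translation invariant and additive over nonadjacent sets.

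For $S\subset\Delta$, let $\Delta\ominus S$ mean $\Delta\setminus S$ in the free case. In the wired case, remove the neighbors of $S$ as well. Then
\begin{equation}\label{eq:split}
\E\,\frac{Z^\circ(S)\,Z^\circ(\Delta\ominus S)}{Z^\circ(\Delta)}\le1.
\end{equation}
In the wired case the ratio is at most one pointwise. In the free case, $Z^f(\Delta)$ is the density of the observations with respect to uniform signs. The expectation is then the uniform average of $Z^f(S)Z^f(\Delta\setminus S)$, which equals one.

Call a function of $\xi$ \emph{regular} if flipping a check sign changes it by at most $5\theta$, and flipping a data sign changes it by at most $5e^{-t}$. Each $\log W$ and each $\log Z^\circ$ is regular. The squares of these bounds sum to $O(J)$ over the factors touching one site. By McDiarmid's inequality, a regular function of the factors touching $N$ sites is subgaussian with variance proxy $O(JN)$.

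In particular, each of the $Q^2=e^{O(J)}$ variables $\log W_e(g)$ has mean $O(J)$ and variance proxy $O(J)$. Let $U_z$ be $\log Q$ plus twice the sum of $\max|\log W|$ over the factors touching $z$. A union bound gives a constant $C_1$ such that
\begin{equation}\label{eq:onesite}
\log Z^\circ(S)-\log Z^\circ(S\setminus z)\le U_z\ \text{ for all }S,\qquad\E U_z\le C_1J,\qquad\Pr(U_z>C_1J)=o(1).
\end{equation}
We fix $\eta=1/64$ throughout.

\subsection{Bounds That Hold for All Contours}
A \emph{contour} around $v$ is a finite connected set $S\ni v$ with connected complement. At most $C^m$ contours around $v$ have $|\partial S|=m$. We also use the coarse-graining estimates of Fisher, Fr\"ohlich, and Spencer~\cite{ffs}. Let $S_j$ be the union of those cubes of the grid of side $2^j$ that are at least half filled by $S$, so that $S_0=S$. For contours around $v$ with $|\partial S|=m$:
\begin{enumerate}
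\item the symmetric difference satisfies $|S_j\triangle S_{j+1}|\le C2^jm$;
\item $S_j$ is empty once $2^{j(d-1)}>Cm$;
\item $S_j$ takes at most $m^C\exp[C(j+1)m2^{-j(d-1)}]$ different values.
\end{enumerate}
Let $\cD_S$ denote the signs $\xi$ of the factors touching $S$, and let $\cD_S^c$ denote all the other signs.

\begin{lemma}\label{lem:uniform}
Let $d\ge3$ and fix $v$. Each of the following holds with probability $1-o(1)$, simultaneously for all contours $S$ around $v$.
\begin{enumerate}
\item[(i)] $R_S\le e^{\eta J|\partial S|}$, for any given nonnegative variables with $\E R_S\le1$.
\item[(ii)] $|G_S|\le\eta J|\partial S|$, where $G_S=\E[g|\cD_S]-\E g$ or $G_S=\E[g|\cD_S^c]-g$ for a given regular function $g$. The same holds for $G_{S\setminus z}$ with $z$ fixed. It also holds when $G_S$ is the centered sum of $\log W(0)$ over the factors inside $S$, or over those touching $S$.
\end{enumerate}
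\end{lemma}
\begin{proof}
Part (i) follows from Markov's inequality, since $\sum_{m\ge1}C^me^{-\eta Jm}=o(1)$.

In (ii), $G_S$ is defined for all finite sets, and $G_\emptyset=0$. Compare $G_S$ and $G_{S'}$ with the conditional expectation given the signs on which both are conditioned. The remaining signs belong to factors touching $S\triangle S'$. McDiarmid's inequality, applied conditionally, gives
\begin{equation}
\Pr(|G_S-G_{S'}|>u)\le4\exp\Big(-\frac{u^2}{CJ|S\triangle S'|}\Big).
\end{equation}
For the centered sums this follows directly from independence.

Write $G_S=\sum_j(G_{S_j}-G_{S_{j+1}})$, and allow the $j$th term the value $u_j=\eta Jm2^{-j/4}/7$. These allowances sum to less than $\eta Jm$. A given pair $(S_j,S_{j+1})$ exceeds its allowance with probability at most $4\exp(-cJm2^{-3j/2})$. Since $d\ge3$, there are at most $m^C\exp[C(j+1)m2^{-2j}]$ such pairs. Only scales with $2^j\le C\sqrt m$ occur, and for them $m2^{-3j/2}\ge cm^{1/4}$. For large $J$, the total failure probability is at most $\sum_{m\ge1}Cm\exp(-c'Jm^{1/4})=o(1)$.
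\end{proof}

\subsection{A Peierls Argument without Symmetry}
Let $\cS_n$ be the family of nonempty sets that have at most $n$ sites and a connected complement. Removing a site adjacent to the complement keeps the complement connected. The mean advantage of the free phase over the wired phase in $S$ is measured by
\begin{equation}
\Gamma(S)=F^f(S)-F^w(S)+b|S|.
\end{equation}

\begin{definition}
A time is \emph{$n$-balanced} if $|\Gamma(S)|\le J|\partial S|/4$ for all $S\in\cS_n$. A finite set $\Delta$ is \emph{stable} if, for both values of $\circ$ and all $T\subset\Delta$,
\begin{equation}\label{eq:stable}
F^\circ(\Delta)\le F^\circ(T)+F^\circ(\Delta\ominus T)+\eta J|\partial_\Delta T|.
\end{equation}
Here $\partial_\Delta T$ is the set of edges between $T$ and $\Delta\setminus T$.
\end{definition}

\begin{lemma}\label{lem:stable}
There is a constant $\delta_0>0$ such that, for large $k$, $\Delta$ is stable whenever $p^f_\Delta(v),p^w_\Delta(v)\le\delta_0$ for all $v\in\Delta$.
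\end{lemma}
\begin{proof}
In the wired case, Fano's inequality gives $H(X_v|Y,X_{\Delta^c})\le\delta_0\log Q+\log2\le\eta J$. Reveal the labels of the neighbors of $T$ in $\Delta\setminus T$. There are at most $|\partial_\Delta T|$ of them, and they separate $T$ from $\Delta\ominus T$. The chain rule gives Eq.~\eqref{eq:stable}.

In the free case, let $u_e$ be the decrease of $F^f(\Delta)$ when the observations on the edge $e$ are deleted. By supermodularity, deleting all of $\partial_\Delta T$ decreases it by at most $\sum_{e\in\partial_\Delta T}u_e$. What remains is $F^f(T)+F^f(\Delta\setminus T)$. So it suffices to prove $u_e\le\eta J$.

We have $u_e=\E\log(P_0+P_1)$, where $P_0+P_1$ is the average of $W_e$ in the posterior without $e$. Here $P_0\le W_e(0)$ is the contribution of $x_e=0$, and $\E P_1\le1$ by Eq.~\eqref{eq:wrong}. Since $P_0/(P_0+P_1)=\mu^f_\Delta(x_e=0)$, the event $P_0>P_1$ has probability at most $2\delta_0$. Splitting on this event,
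\begin{equation}
u_e\le\log2+\E P_1+\sqrt{2\delta_0}\,\big(\E\log^2W_e(0)\big)^{1/2}\le2+C\sqrt{\delta_0}\,J\le\eta J.\qedhere
\end{equation}
\end{proof}

\begin{lemma}\label{lem:peierls}
At an $n$-balanced time, every $\Delta\in\cS_n$ is stable and satisfies $p^f_\Delta(v),p^w_\Delta(v)=o(1)$, uniformly in $n$, $\Delta$, and $v\in\Delta$.
\end{lemma}
\begin{proof}
We use induction on $|\Delta|$, the empty set being stable. Remove a site $z$ adjacent to the complement, so that $\Delta'=\Delta\setminus z$ is stable. Fix $v\in\Delta$. We claim that, with probability $1-o(1)$, all contours $S\subset\Delta$ around $v$ satisfy
\begin{align}
\log Z^\circ(\Delta\ominus S)-\log Z^\circ(\Delta)&\le-F^\circ(S)+2\eta J|\partial S|,\label{eq:outer}\\
\log Z^\circ(S)&\le F^\circ(S)+4\eta J|\partial S|.\label{eq:inner}
\end{align}

Let $g=\log Z^\circ(\Delta)$, and let $R$ be the ratio in Eq.~\eqref{eq:split}. Then
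\begin{equation}\label{eq:identity}
\log Z^\circ(S)+\log Z^\circ(\Delta\ominus S)=g+\log R.
\end{equation}
The first term on the left depends only on $\cD_S$, and the second only on $\cD_S^c$. Conditioning on $\cD_S^c$ and using Jensen's inequality,
\begin{equation}
F^\circ(S)+\log Z^\circ(\Delta\ominus S)-g\le\big(\E[g|\cD_S^c]-g\big)+\log\E[R|\cD_S^c].
\end{equation}
Lemma~\ref{lem:uniform} bounds each term on the right by $\eta J|\partial S|$. This proves Eq.~\eqref{eq:outer}.

For Eq.~\eqref{eq:inner}, use Eq.~\eqref{eq:identity} for the pair $S'=S\setminus z\subset\Delta'$, with corresponding $g'$ and $R'$. This time condition on $\cD_{S'}$:
\begin{equation}
\log Z^\circ(S')\le\big[F^\circ(\Delta')-F^\circ(\Delta'\ominus S')\big]+\big(\E[g'|\cD_{S'}]-\E g'\big)+\log\E[R'|\cD_{S'}].
\end{equation}
Since $\Delta'$ is stable and $\partial_{\Delta'}S'\subset\partial S$, the square bracket is at most $F^\circ(S)+\eta J|\partial S|$. Lemma~\ref{lem:uniform} bounds the other two terms. By Eq.~\eqref{eq:onesite}, restoring $z$ adds at most $C_1J$. This proves Eq.~\eqref{eq:inner} when $|\partial S|\ge C_1/\eta$. The remaining contours are bounded in number and size. For them, Eq.~\eqref{eq:inner} follows directly from McDiarmid's inequality.

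Now consider the wired posterior, and suppose $x_v\ne0$. Take the connected component of $v$ in $\{x\ne0\}$ and fill its holes. The result is a contour $S$, and $S\subset\Delta$ because $\Delta^c$ is connected. Every edge of $\partial S$ has $x\ne0$ at its inner end and $x=0$ at its outer end. The posterior probability of this boundary pattern is
\begin{equation}
R_S\,\frac{Q^{|S|}Z^f(S)}{\prod_{\text{touching }S}W(0)}\cdot\frac{Z^w(\Delta\ominus S)}{Z^w(\Delta)}.
\end{equation}
Here $R_S$ is the $\mu^f_S$-average of $\prod_{e\in\partial S}W_e(x_e)\mathbf{1}[x_e\ne0]$, with $x=0$ outside $S$. The signs on $\partial S$ are independent of $\mu^f_S$, so Eq.~\eqref{eq:wrong} gives $\E R_S\le1$. The logarithm of the product in the denominator has mean $(J_0+dJ)|S|+J|\partial S|/2$. By Lemma~\ref{lem:uniform} and Eqs.~\eqref{eq:outer} and~\eqref{eq:inner}, the probability is at most
\begin{equation}\label{eq:pw}
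\exp\big[\Gamma(S)-\tfrac12J|\partial S|+8\eta J|\partial S|\big].
\end{equation}

Next consider the free posterior, and suppose $x_v=0$. Fill the component of $v$ in $\{u\in\Delta:x_u=0\}$ to obtain a contour $S\subset\Delta$. Every edge of $\partial S$ has $x=0$ at its inner end. Every edge of $\partial_\Delta S$ has $x\ne0$ at its outer end. The posterior probability of this pattern is at most
\begin{equation}
R'_S\;Q^{-|S|}Z^w(S)\prod_{\text{inside }S}W(0)\cdot\frac{Z^f(\Delta\setminus S)}{Z^f(\Delta)}.
\end{equation}
Here $R'_S$ is the $\mu^f_{\Delta\setminus S}$-average of $\prod_{e\in\partial_\Delta S}W_e(x_e)\mathbf{1}[x_e\ne0]$, with $x=0$ on $S$. Again $\E R'_S\le1$. The logarithm of the product inside $S$ has mean $(J_0+dJ)|S|-J|\partial S|/2$. The probability is therefore at most
\begin{equation}\label{eq:pf}
\exp\big[-\Gamma(S)-\tfrac12J|\partial S|+8\eta J|\partial S|\big].
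\end{equation}

Since $S\in\cS_n$, balance makes both Eq.~\eqref{eq:pw} and Eq.~\eqref{eq:pf} at most $e^{-J|\partial S|/8}$. Summing over contours and adding the probability of the exceptional events gives $p^\circ_\Delta(v)=o(1)$. This bound does not deteriorate along the induction, because the only input from $\Delta'$ is Eq.~\eqref{eq:stable} with the fixed constant $\eta$. For large $k$, Lemma~\ref{lem:stable} shows that $\Delta$ is stable.
\end{proof}

\subsection{Locating the Transition}
Choose an integer $L_0\ge2d$ with $2dL_0^{d-1}\ge C_1/\eta$. Put $n_0=L_0^d$ and $\gamma=2d/L_0$. The isoperimetric inequality $|\partial S|\ge2d|S|^{(d-1)/d}$ gives $|\partial S|\ge\gamma|S|$ when $|S|\le n_0$, and $|\partial S|\ge C_1/\eta$ when $|S|\ge n_0$. We show that $\Gamma(S)$ is nearly proportional to $|S|$, first for small sets and then inductively.

\begin{lemma}\label{lem:base}
If $|b|\le\gamma J/3$ and $|S|\le n_0$, then $\Gamma(S)=b|S|+o(J)$.
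\end{lemma}
\begin{proof}
Group the terms of $Z^w(S)$ by $T=\{x\ne0\}$, and those of $Z^f(S)$ by $T=\{v\in S:x_v=0\}$. Replace every $W_e(0)$ by $e^J$ and every vertex factor by one. This changes $\E\log Z^\circ(S)$ by $O(\sqrt J)$. By Eq.~\eqref{eq:wrong}, the group labeled by $T$ then has expectation at most $\exp[\pm b|T|-J|\partial T|/2+o(1)]\le2$, with the upper sign in the wired case. Jensen's inequality gives $0\le F^\circ(S)\le O(\sqrt J)$.
\end{proof}

\begin{lemma}\label{lem:linear}
At an $n$-balanced time with $n\ge n_0$, there is a number $\alpha$ such that $\big|\Gamma(S)-\alpha|S|\big|\le2\eta J|\partial S|$ for all $S\in\cS_{n+1}$.
\end{lemma}
\begin{proof}
Let $F$ be either $F^f$ or $F^w$. It takes finitely many values on $\cS_n$, by additivity and translation invariance. Let $\Delta\in\cS_n$ maximize $F(\Delta)/|\Delta|$, and call the maximum $\alpha^\circ$. For $S\in\cS_{n+1}$, Eq.~\eqref{eq:onesite} and the choice of $n_0$ give $F(S)\le\alpha^\circ|S|+\eta J|\partial S|$.

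For the lower bound, add the sites of $\Delta$ one at a time, and let $w_x$ be the increment of $F$ at $x$. Supermodularity gives $F(T)\le\sum_{x\in T}w_x$ for all $T\subset\Delta$, with equality for $T=\Delta$. The set $\Delta$ is stable by Lemma~\ref{lem:peierls}, and $F(\Delta\ominus T)\le F(\Delta\setminus T)$. Hence
\begin{equation}\label{eq:modular}
F(T)\ge\sum_{x\in T}w_x-\eta J|\partial_\Delta T|\qquad(T\subset\Delta).
\end{equation}
As $y$ ranges over $\mathbb{Z}^d$, the sets $S\cap(\Delta+y)$ cover each site of $S$ exactly $|\Delta|$ times. The same supermodular bound, applied to the increments in $S$, gives $\sum_yF(S\cap(\Delta+y))\le|\Delta|F(S)$. Apply Eq.~\eqref{eq:modular} to each term. Each edge of $\partial S$ lies inside at most $|\Delta|$ translates, so
\begin{equation}
|\Delta|F(S)\ge|S|F(\Delta)-\eta J|\Delta|\,|\partial S|.
\end{equation}
Thus $\big|F(S)-\alpha^\circ|S|\big|\le\eta J|\partial S|$. Take $\alpha=\alpha^f-\alpha^w+b$.
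\end{proof}

\begin{lemma}\label{lem:tc}
Some $t_c\in(0,\infty)$ is $n$-balanced for every $n$.
\end{lemma}
\begin{proof}
Let $P_n^\pm$ be the set of times at which $\pm\Gamma(S)\ge J|\partial S|/4$ for some $S\in\cS_n$. These sets increase with $n$. They are closed, since only finitely many continuous functions of $t$ are involved.

Suppose a compact interval has its left endpoint in $P_n^-$, its right endpoint in $P_n^+$, and no point in both. Take its first point of $P_n^+$ and the last point of $P_n^-$ before that. They bound a subinterval whose interior avoids both sets. By continuity, every time in this closed subinterval is $n$-balanced.

Start with $n=n_0$ and the interval $|b|\le\gamma J/3$. By Lemma~\ref{lem:base}, the cube of side $L_0$ puts the endpoints in $P^-_{n_0}$ and $P^+_{n_0}$, and no point lies in both. Suppose we have an $n$-balanced interval with endpoints in $P_n^-$ and $P_n^+$. By Lemma~\ref{lem:linear}, a time in it can belong to $P_{n+1}^+$ only if $\alpha>0$, and to $P_{n+1}^-$ only if $\alpha<0$. So the construction can be repeated with $n+1$. The resulting nested compact intervals have a common point.
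\end{proof}

\subsection{Proof of Theorem~\ref{thm:3d} (formally Theorem~\ref{thm:3dF})}
\begin{proof}
By Lemmas~\ref{lem:peierls} and~\ref{lem:tc}, at $t_c$ every cube $\Delta$ satisfies $p^f_\Delta(v),p^w_\Delta(v)\le\epsilon$ for all $v\in\Delta$, where $\epsilon=o(1)$.

(a) Let $\Delta=AB_r$. All systems are classical, so we may generate a noisy copy $Y_A$ of $A$ while keeping its label $X_0$. From $Y_A$, $B_r$, and $C_r$ we can generate all observations touching $\Delta$, and we know the adjacent labels. We can therefore sample the wired posterior. Let $\hat X$ be the sampled label at the origin. Then
\begin{equation}
I(A:C_r|B_r)\ge I(X_0:C_r|B_rY_A)\ge I(X_0:\hat X|B_rY_A).
\end{equation}
We have $\hat X=X_0$ with probability at least $1-\epsilon$. Given $B_rY_A$, the two labels have the same law. If they were conditionally independent, they would agree with probability $\E\sum_g\Pr(X_0=g|B_rY_A)^2$. This quantity can only grow if we condition on all observations inside the cube $\Delta'$ of radius $r+1$. It then equals $p^f_{\Delta'}(0)\le\epsilon$. Data processing for the event $\hat X=X_0$ gives
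\begin{equation}
I(X_0:\hat X|B_rY_A)\ge(1-2\epsilon)\log\frac{1-\epsilon}{\epsilon}\ge1.
\end{equation}

(b) For a cube $\Delta$, consider the entropy of the observations inside $\Delta$, and the entropy of the observations touching $\Delta$ given $X_{\Delta^c}$. Each differs from the entropy of the decohered cube by a surface term. Divided by $|\Delta|$, both converge to $s(t)$.

The time derivative of either entropy is $\sum_j\E\phi(y_j)$, where $\phi(y)=y\operatorname{artanh}y$ and $y_j$ is the conditional mean of the sign $Y_j$ given all the other variables. Each term is half the relative entropy between the joint law and its image under flipping $Y_j$. Further noise commutes with this flip, so each term decreases in $t$. Both entropies are therefore concave, and so is $s$. It follows that all limit points of their derivatives per site lie in $[s'(t^+),s'(t^-)]$.

We evaluate these derivatives at $t_c$. The data signs contribute $o(1)$ per site. For a check sign, $y_{e,a}=\theta(M_{e,a}+O(\theta))$, where $M_{e,a}$ is the posterior mean of $(-1)^{a\cdot X_e}$. This is because one observation changes the posterior by a factor $1+O(\theta)$. Parseval's identity gives $\sum_a\E M_{e,a}^2=Q^2\,\E\mu^\circ_\Delta(x_e=0)$. Each edge thus contributes
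\begin{equation}\label{eq:production}
2J\big[\E\mu^\circ_\Delta(x_e=0)+o(1)\big].
\end{equation}
This is $o(J)$ in the free case and $2J-o(J)$ in the wired case. Hence $s'(t_c^+)=o(J)$, while $s'(t_c^-)\ge2dJ-o(J)$.

(c) As in Appendix~\ref{app:2d}, let $\pi_r(t)$ be the entropy production at the origin in the decohered ball of radius $r$. It is continuous in $t$ and increases with $r$. Its limit is the limiting derivative per site of the entropy of a cube. For $t<t_c$, concavity shows that this limit is at least $s'(t_c^-)$. On the other hand, Eq.~\eqref{eq:production} in the free cube of radius $r+1$ gives $\pi_r(t_c)=o(J)$ for every $r$.

Fix $r$, take $t<t_c$ close to $t_c$, and then take $r'$ large. We obtain $\pi_{r'}(t)-\pi_r(t)\ge J$. The origin holds $N=k+dQ^2$ qubits. One of them, $j$, therefore satisfies $\E\phi(y')-\E\phi(y)\ge J/N$, where $y$ and $y'$ are its conditional means in the two balls. Now $y$ is a conditional expectation of $y'$, and $\phi''\le3$ on their range. Hence $\E(y'-y)^2\ge2J/(3N)$. Let $C$ be the difference of the two balls. By the chain rule and Pinsker's inequality,
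\begin{equation}
I(A:C|B_r)\ge I(j:C|B_r,A\setminus j)\ge\tfrac12\E(y'-y)^2\ge\frac{J}{3N},
\end{equation}
where $J$ is evaluated at $t_c$. This bound does not depend on $r$.
\end{proof}

\subsection{Comparison with Refs.~\cite{dz,zahradnik}}
Ding and Zhuang~\cite{dz} prove order in the random-field Ising model by flipping the spins and the disorder together inside a contour. They control the resulting change of free energy with the coarse-graining of Ref.~\cite{ffs}. Lemma~\ref{lem:uniform} follows their use of that method. Our model has no such flip. Moreover, the local free energies $\log Z^\circ(S)$ are not known to have subgaussian increments in $S$. Equations~\eqref{eq:outer} and~\eqref{eq:inner} avoid both problems by comparing local free energies with conditional expectations of a single global one. The strategy of proving stability volume by volume is borrowed from Zahradn\'ik's version of Pirogov--Sinai theory~\cite{zahradnik}, which treats systems without disorder. Supermodularity takes the place of its cluster expansion.
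\end{widetext}

\end{document}
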